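# Minimax Dynamic Regret of Gradient Methods for Relatively Smooth and Strongly Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth and strongly convex costs, online gradient descent tracks the minimizers with dynamic regret linear in their path length $C_T$. When both properties hold only relative to a regularization function, the bound of Eshraghi and Liang contains an additional term, such as the functional variation $V_T$. We determine how far this bound can be improved. The worst-case regret of online mirror descent is of order $\min\{V_T,\sqrt{TC_T}\}$. The minimax regret of gradient methods is of order $\min\{V_T,T^{1/3}C_T^{2/3}\}$ over general norms, and of order $\min\{V_T,T^{1/4}C_T^{3/4}\}$ in the Euclidean norm. The lower bounds hold for randomized algorithms, interior minimizers, and every condition number greater than one. They are matched, without logarithmic or dimension factors, by two algorithms that use one gradient per round. Regret linear in $C_T$ takes $\Theta(\log(T/C_T))$ gradients per round.

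## I. Introduction

In online convex optimization, a decision maker picks a point $x_t$ in a convex set $\mathcal X$ in each of $T$ rounds, and then pays a convex cost $f_t(x_t)$. We measure its performance against the minimizers $u_t=\operatorname{argmin}_{x\in\mathcal X}f_t(x)$, through the dynamic regret

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$

Bounds on this quantity depend on how quickly the problem changes. Two standard measures are the path length [2] and the functional variation [3]:

$$C_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|,\qquad V_T=\sum_{t=1}^{T-1}\sup_{x\in\mathcal X}|f_{t+1}(x)-f_t(x)|.$$

The gradient variation $G_T$ is defined like $V_T$, with $\|\nabla f_{t+1}(x)-\nabla f_t(x)\|_*$ inside the supremum.

For costs that are smooth and strongly convex in the Euclidean norm, one gradient per round gives regret $O(1+C_T)$ [4], and a constant number gives $O(1+\min\{C_T,V_T\})$ [5]. Smoothness can be dropped if each cost can be minimized exactly, and the lower bounds in that setting are at most linear in $C_T$ [6], [7]. For Lipschitz and strongly convex costs in the Euclidean norm, gradient feedback gives $\tilde O(T^{1/3}C_T^{2/3})$ [8], and this bound was recently made dimension-free [9]. It is optimal against arbitrary comparators, but that does not make it optimal against minimizers.

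Relative smoothness and relative strong convexity [10], [11] compare the curvature of a cost with that of a regularization function. Offline, they give mirror descent the same linear rate as gradient descent. Under relative smoothness alone, mirror descent is even optimal among Bregman methods for general regularization functions [12]. Online, Eshraghi and Liang [1] proved the bound $O(1+C_T+\min\{V_T,G_T\})$ when both relative conditions hold. The offline theory suggests that, against minimizers, the variation term should be removable, as it is in [4].

We show that the opposite is true: the path length can be removed from this bound, but the variation term cannot. First, we find the worst-case regret of online mirror descent. Second, we prove a lower bound for every algorithm that makes a limited number of queries per round. Finally, we give algorithms that match it. Under budgets $C_T\le C$ and $V_T\le V$, the rates are as follows.

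| Regularization function | Algorithm | Dynamic regret |
|---|---|---|
| $\frac12\lVert x\rVert_2^2$ | gradient descent [4], [5] | $O(\min\{V,C\})$ |
| general, Euclidean norm | best gradient method | $\Theta(\min\{V,T^{1/4}C^{3/4}\})$ |
| general, worst norm | best gradient method | $\Theta(\min\{V,T^{1/3}C^{2/3}\})$ |
| general, either case | online mirror descent | $\Theta(\min\{V,T^{1/2}C^{1/2}\})$ |

## II. Dynamic Regret of Gradient Methods

Let $\mathcal X\subset\mathbb R^d$ be convex and compact. The regularization function $r$ and the costs are continuously differentiable near $\mathcal X$. For any such function $g$, write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. Our first two assumptions are those of [1, Theorem 2].

*Assumption 1.* For all $x,y,z\in\mathcal X$,

$$D_r(x,y)\ge\tfrac12\|x-y\|^2,\qquad |D_r(x,z)-D_r(y,z)|\le\gamma\|x-y\|.$$

*Assumption 2.* Each $f_t$ is $\lambda$-strongly convex and $\beta$-smooth relative to $r$. That is, $\lambda D_r\le D_{f_t}\le\beta D_r$ on $\mathcal X\times\mathcal X$.

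*Assumption 3.* The minimizers satisfy $\|\nabla f_t(u_t)\|_*\le B$.

Some condition like Assumption 3 is needed, since otherwise a steep linear term makes the first round arbitrarily expensive. All of our lower bounds have interior minimizers, so they hold with $B=0$.

By rescaling (Lemma 9), we take $\gamma=1$. We fix $0<\lambda<\beta$ and set $\kappa=\beta/\lambda$. Hidden constants depend only on $\lambda$, $\beta$ and $B$. An *instance* consists of a set, a norm, a regularization function and costs that satisfy Assumptions 1–3, together with $C_T\le C$ and $V_T\le V$. Here $1\le C\le T$ and $1\le V\le\infty$.

*Definition 1:* A *$k$-query algorithm* knows everything about the instance except the costs, and it may be randomized. After committing to $x_t$, it adaptively chooses $k$ points of $\mathcal X$ and receives the value and gradient of $f_t$ at each. It cannot query earlier costs.

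### A. Online Mirror Descent

Online mirror descent with step size $\eta$ uses the update

$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle\nabla f_t(x_t),x\rangle+\tfrac1\eta D_r(x,x_t)\Big\}.\tag{1}$$

**Theorem 1.**

*(a) With $\eta=1/\beta$, update (1) satisfies $\mathrm{Reg}_T=O(\min\{V,\sqrt{TC}\})$ on every instance.*

*(b) For every $\eta\in(0,2/(\beta+\lambda)]$, there is a Euclidean instance on which (1), started at the minimizer of $r$, has $\mathrm{Reg}_T=\Omega(\min\{V,\sqrt{TC}\})$.*

Appendix B contains the proof.

*Remark 1.* Assumption 1 forces $\mathcal X$ to have diameter at most $2$. Subtracting constants so that $f_t(x_1)=0$ therefore gives $V_T\le2G_T$. Part (a) then yields the bound $O(1+\min\{V_T,G_T\})$. Regret is largest against the minimizers, so this removes the path length from [1, Corollary 3] for every comparator sequence.

### B. A Lower Bound for All Gradient Methods

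**Theorem 2.** *There is a constant $\theta\in(0,1)$, depending only on $\kappa$, with the following property. For every $k\ge1$ and every $k$-query algorithm, there is a Euclidean instance on which*

$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\min\Big\{V,\;C+C\big(\theta^{2k}T/C\big)^{1/4}\Big\}\Big).$$

*For the $\ell_\infty$ norm, the same holds with exponent $1/3$ in place of $1/4$.*

Appendix C contains the proof. The costs are fixed before play. The dimension is $O(k\sqrt T)$, and $r$ depends on $T$, $k$ and the budgets, but not on the algorithm.

*Remark 2.* The obstacle is the asymmetry of the Bregman divergence. Gradients help to reduce $D_r(u_t,x_t)$, whereas the regret is governed by $D_r(x_t,u_t)$. In our construction, a move of length $\varepsilon$ in a strongly curved direction hides a displacement of Euclidean length about $\sqrt\varepsilon$ in weakly curved directions. The minimizer sits at a corner where the curvature of $r$ jumps, so the hidden coordinates can be charged linearly, one per round. The hiding uses nested balls, in the spirit of the oracle lower bounds of [13].

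### C. Matching Algorithms

Both algorithms add to (1) a convex term $h_t$ that limits the movement of the decisions:

$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\big\{\langle\nabla f_t(x_t),x\rangle+\beta D_r(x,x_t)+h_t(x)\big\}.\tag{2}$$

The point $x_1\in\mathcal X$ is arbitrary. By optimality, there is a subgradient $\xi_t\in\partial h_t(x_{t+1})$ with

$$\big\langle\nabla f_t(x_t)+\beta\nabla r(x_{t+1})-\beta\nabla r(x_t)+\xi_t,\;u-x_{t+1}\big\rangle\ge0\quad\forall u\in\mathcal X.\tag{3}$$

For the Euclidean norm, let $\rho=\sqrt{C/T}$ and $H(b)=\|b\|-\rho\ln(1+\|b\|/\rho)$. We maintain an anchor $w_t$, starting from $w_0=x_1$, and set

$$b_t=x_t-w_{t-1},\qquad w_t=w_{t-1}+\frac{\|b_t\|}{32\kappa}\,b_t,\qquad h_t(x)=\beta D_H(x-w_t,b_t).\tag{4}$$

**Theorem 3.** *On every Euclidean instance, updates (2) and (4) give $\mathrm{Reg}_T=O(T^{1/4}C^{3/4})$.*

Appendix D contains the proof.

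For a general norm, let $n=\lceil(T/C)^{1/3}\rceil$. We maintain $n$ anchors, numbered $0,\dots,n-1$ and initially equal to $x_1$. Round $t$ has three steps.

1. Reset anchor number $t\bmod n$ to $x_t$. Let $v_t$ be the average of the anchors.
2. Apply (2) with $h_t(x)=\frac\beta n\|x-v_t\|$.
3. Replace each anchor $y$ by $\operatorname{argmin}_{y'\in\mathcal X}\{-\langle\xi_t,y'\rangle+\frac{\lambda n}2D_r(y',y)\}$.

**Theorem 4.** *On every instance, this algorithm gives $\mathrm{Reg}_T=O(T^{1/3}C^{2/3})$.*

Appendix E contains the proof.

*Remark 3.* The anchor update in (4) adapts the "move towards minimizer" rule for chasing convex functions [14]. Periodic restarts are a standard device [3]. Anchors have also been used to reduce the sensitivity of offline mirror descent to its initialization [15]. Those anchors are fixed, while ours must follow the unknown minimizers.

Since the budgets are known, one can run (1) whenever $V$ is the smaller bound. This gives the minimax rates.

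**Corollary 5.** *For each fixed $k\ge1$, the minimax expected regret of $k$-query algorithms is $\Theta(\min\{V,T^{1/4}C^{3/4}\})$ over Euclidean instances, and $\Theta(\min\{V,T^{1/3}C^{2/3}\})$ over all instances. The constants may depend on $k$.*

Thus the bound $O(1+C+V)$ of [1] is minimax optimal precisely when $C\lesssim V\lesssim T^{1/3}C^{2/3}$.

Several descent steps per round were used in [16], [17]. We can also determine how many are needed here.

**Corollary 6.** *Let $V=\infty$. As $T/C\to\infty$, regret $O(C)$ requires $\Omega(\log(T/C))$ queries per round, and $O(\log(T/C))$ queries suffice.*

Appendix F contains the proof.

## III. Conclusion

Tracking minimizers is polynomially harder under relative smoothness than under Euclidean smoothness, even when the relative condition number is close to one. The minimax price is a factor $(T/C)^{1/4}$ in the Euclidean norm and $(T/C)^{1/3}$ in the worst norm, while mirror descent pays $(T/C)^{1/2}$. These rates are worst cases over dimensions and regularization functions. We have not optimized the dependence on $\kappa$, and the optimal algorithms use the budgets.

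## Appendix

### A. Helper Lemmas

Assumption 1 gives $\frac12\|x-y\|^2\le D_r(x,y)\le\|x-y\|$. Hence distances and divergences on $\mathcal X$ are at most $2$. Throughout, we write

$$d_t=\|x_t-u_t\|,\qquad S=\sum_{t=1}^TD_r(u_t,x_t),\qquad L=\sum_{t=1}^T\big(f_t(x_{t+1})-f_t(u_t)\big).$$

Then $\sum_td_t^2\le2S$. Also $L\ge0$, because the $u_t$ are minimizers.

The first lemma is the usual one-step inequality [11], with an extra term.

**Lemma 7.** *For every $u\in\mathcal X$, update (2) satisfies*

$$f_t(x_{t+1})-f_t(u)+\langle\xi_t,x_{t+1}-u\rangle\le(\beta-\lambda)D_r(u,x_t)-\beta D_r(u,x_{t+1}).\tag{5}$$

*Consequently,*

$$L+\lambda S+\sum_{t=1}^T\langle\xi_t,x_{t+1}-u_t\rangle\le\beta(2+C).\tag{6}$$

*Proof.* By (3) and the three-point identity,

$$\langle\nabla f_t(x_t)+\xi_t,x_{t+1}-u\rangle\le\beta\big[D_r(u,x_t)-D_r(u,x_{t+1})-D_r(x_{t+1},x_t)\big].$$

By Assumption 2,

$$f_t(x_{t+1})-f_t(u)\le\langle\nabla f_t(x_t),x_{t+1}-u\rangle+\beta D_r(x_{t+1},x_t)-\lambda D_r(u,x_t).$$

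Adding these gives (5). For (6), set $u=u_t$, sum over $t$, and use $D_r(u_{t+1},x_{t+1})-D_r(u_t,x_{t+1})\le\|u_{t+1}-u_t\|$. $\square$

The next lemma takes the place of Lipschitz continuity of the costs.

**Lemma 8.** *For all $x,x'\in\mathcal X$,*

$$f_t(x)-f_t(u_t)\le\kappa\big(f_t(x')-f_t(u_t)\big)+(\beta+B)\|x-x'\|.$$

*In particular,*

$$\mathrm{Reg}_T\le(\beta+B)\sum_td_t,\qquad \mathrm{Reg}_T\le\kappa L+(\beta+B)\sum_t\|x_{t+1}-x_t\|.\tag{7}$$

*Proof.* The function $F(x)=\langle\nabla f_t(u_t),x-u_t\rangle+\beta D_r(x,u_t)$ is $(\beta+B)$-Lipschitz. Its linear term is nonnegative on $\mathcal X$. Assumption 2 therefore gives $f_t-f_t(u_t)\le F\le\kappa(f_t-f_t(u_t))$, which proves the first claim. For (7), take $x=x_t$, with $x'=u_t$ or $x'=x_{t+1}$. $\square$

**Lemma 9.** *For $c>0$, replace $\mathcal X,r,f_t$ by $c\mathcal X$, $c^2r(\cdot/c)$, $c^2f_t(\cdot/c)$. This preserves Assumption 2 and the strong convexity of $r$. It multiplies $\gamma$, $B$, $C_T$ and the iterates of (1) by $c$. It multiplies $V_T$ and the regret of corresponding decisions by $c^2$.*

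This follows by substitution. In the lower bounds, it is therefore enough to arrange $\gamma=O(1)$, $C_T=O(C)$ and $V_T=O(V)$. Note that $\gamma=2\sup_{\mathcal X}\|\nabla r\|_*$ is always valid.

Both lower bounds use a bump function. Fix a smooth $\chi_\circ:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Set $\chi(z)=\chi_\circ(\|z\|_2^2)$. In every dimension, the Euclidean norm of $\nabla\chi$ and the operator norm of $\nabla^2\chi$ are at most an absolute constant $A$. Define

$$\mu=\frac{\beta+\lambda}2,\qquad\nu=\frac{\beta-\lambda}{\beta+\lambda},\qquad\theta=\min\Big\{\frac16,\frac\nu{10A}\Big\}.$$

**Lemma 10.** *Let $Q$ be a positive definite quadratic form such that $r-Q/2$ is convex. Let $P$ be a smooth function with $|\dot x^\top\nabla^2P(x)\dot x|\le10A\theta\,Q(\dot x)$ for all $x\in\mathcal X$ and all directions $\dot x$. Then $f=\mu(r-P)$ satisfies Assumption 2. If $\nabla f(u)=0$ at some $u\in\mathcal X$, then $f(x)-f(u)\ge\lambda D_r(x,u)$ on $\mathcal X$.*

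*Proof.* Taylor's formula gives $|D_P(x,x')|\le\frac\nu2Q(x-x')\le\nu D_r(x,x')$. Now use $\mu(1-\nu)=\lambda$ and $\mu(1+\nu)=\beta$. $\square$

Symbols introduced in the proofs below are local to each proof.

### B. Proof of Theorem 1

**Part (a).** Take $h_t=0$. Then (6) gives $S=O(C)$, so (7) gives $\mathrm{Reg}_T\le(\beta+B)\sqrt{2TS}=O(\sqrt{TC})$.

For the other bound, let $\phi=1-1/\kappa$, let $\delta_j=\sup_{\mathcal X}|f_{j+1}-f_j|$, and let $R_t=f_t(x_t)-f_t(u_t)\ge0$. Taking $u=x_t$ in (5) shows that $f_t(x_{t+1})\le f_t(x_t)$. Hence, for $s<t$,

$$R_t\le f_s(x_{s+1})-f_s(u_t)+2\sum_{j=s}^{t-1}\delta_j\le\beta\big[\phi D_r(u_t,x_s)-D_r(u_t,x_{s+1})\big]+2\sum_{j=s}^{t-1}\delta_j,$$

where the second step is (5). Multiply by $\phi^{t-1-s}$ and sum over $s<t$. The divergences telescope, and for $t\ge2$ the weights sum to at least one. Thus

$$R_t\le2\beta\phi^{t-1}+2\kappa\sum_{j<t}\phi^{t-1-j}\delta_j.$$

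Since $R_1\le2(\beta+B)$, we obtain $\mathrm{Reg}_T\le2(\beta+B)+2\beta\kappa+2\kappa^2V_T$.

**Part (b).** Let $s=\min\{V,\sqrt{TC}\}/T\in[1/T,1]$, let $\varepsilon=s^2$, and let $\alpha=\eta\mu\in(0,1]$. Let $n$ be the least positive integer with $(1-\alpha)^n\le1/2$. Set

$$(w,a)=\begin{cases}(n\varepsilon,\ \theta s)&\text{if }n\le1/(2s),\\(s/2,\ 0)&\text{otherwise.}\end{cases}$$

In both cases, $w\le\min\{n\varepsilon,s/2\}$, $\;asn\le\theta w$, and $a\sqrt n\le\theta\sqrt w$.

*The instance.* Write $x=(z,y)\in\mathbb R\times\mathbb R^T$. Let $y_+,y_-\ge0$ be the positive and negative parts of $y$. Define

$$\mathcal X=\big\{|z|\le2w,\ \max_iy_i\le s,\ \|y_+\|_2\le1,\ \|y_-\|_1\le2\varepsilon\big\},$$

$$r(x)=\frac{z^2}{2w}+\frac{\|y\|_2^2}2+\frac{\|y_-\|_2^2}{2\varepsilon}.$$

This function is $1$-strongly convex and minimized at $x_1=0$, and $\|\nabla r\|_2\le7$ on $\mathcal X$.

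Split time into phases of $n$ rounds. Let $\zeta_t=w$ in odd phases and $\zeta_t=-w$ in even phases. Let $\iota_t\in\{0,1\}^T$ be the indicator of $\{t+1,\dots,t+n\}\cap\{1,\dots,T\}$. Set $u_t=(\zeta_t,-\varepsilon e_t)$, which is interior to $\mathcal X$, and

$$f_t(x)=\mu\Big[D_r(x,u_t)-a\Big(1-\chi\big(2(z-\zeta_t)/w\big)\Big)\langle\iota_t,y\rangle\Big].$$

Take $Q(z,y)=z^2/w+\|y\|_2^2$. On $\mathcal X$ we have $|\langle\iota_t,y\rangle|\le2sn$. The second derivative of the last term in brackets, in direction $(\dot z,\dot y)$, therefore has absolute value at most

$$\frac{8Aasn}{w^2}\dot z^2+\frac{4Aa\sqrt n}w|\dot z|\,\|\dot y\|_2\le10A\theta\,Q(\dot z,\dot y).$$

So Lemma 10 applies. Also $\nabla f_t(u_t)=0$, since the last term vanishes near $u_t$.

The path length is at most $2wT/n+2\varepsilon T\le4\varepsilon T\le4C$. All coordinates on $\mathcal X$ are $O(s)$, while $\|\nabla r(u_t)\|_1\le3$ and $r(u_t)=O(s)$. Hence $|f_t-\mu r|=O(s)$ on $\mathcal X$, and $V_T=O(sT)=O(V)$.

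*The iterates.* Whenever $|z-\zeta_t|>w/2$, we have

$$\nabla f_t(x)=\mu\big(\nabla r(x)-\pi_t\big),\qquad\pi_t=\big(\zeta_t/w,\ a\iota_t-(1+\varepsilon)e_t\big).$$

The map $\nabla r$ is a bijection of $\mathbb R^{T+1}$, so we can define a sequence by $x_1=0$ and

$$\nabla r(x_{t+1})=(1-\alpha)\nabla r(x_t)+\alpha\pi_t.\tag{8}$$

We check that this sequence is feasible and satisfies $|z_t-\zeta_t|>w/2$. By induction, it then coincides with (1).

The first coordinate obeys $z_{t+1}=(1-\alpha)z_t+\alpha\zeta_t$, so $|z_t|\le w$. Suppose that a phase starts with $z_t\zeta_t\le0$, as the first one does. The distance to $\zeta_t$ starts in $[w,2w]$. By the choice of $n$, it exceeds $w/2$ in every round of the phase, and it is at most $w$ after the last update. Thus the next phase also starts with $z_t\zeta_t\le0$.

For the other coordinates, $\nabla_yr(x_t)$ is a convex combination of $0$ and vectors $a\iota_j-(1+\varepsilon)e_j$. Since $\nabla_yr=y_+-(1+1/\varepsilon)y_-$, every iterate satisfies $\max_iy_i\le a$, $\|y_+\|_2\le a\sqrt n\le1$, and $\|y_-\|_1\le\varepsilon$. The sequence is therefore feasible.

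*The regret.* Round $t$ contributes at least $\lambda D_r(x_t,u_t)$. If $n>1/(2s)$, the first coordinate alone gives $D_r(x_t,u_t)\ge w/8=s/16$.

Otherwise $n\le T/2$. For $t>n$, equation (8) shows that the $t$-th $y$-coordinate of $x_t$ equals $\bar y=a(1-(1-\alpha)^n)\ge a/2$. In this coordinate, the term $y_-^2/(2\varepsilon)$ contributes $\bar y+\varepsilon/2\ge\theta s/2$ to $D_r(x_t,u_t)$. In both cases, $\mathrm{Reg}_T=\Omega(sT)$. $\square$

### C. Proof of Theorem 2

Let the norm be $\ell_p$ with $p\in\{2,\infty\}$, and let $q\in\{2,1\}$ be the dual exponent. The exponent in the theorem is $1/(q+2)$. Set $\varepsilon=\min\{C,V\}/T$.

Assume for now that $\varepsilon\le\theta^{2k+2}$, and define

$$n=\Big\lfloor\big(\theta^{2k+2}/\varepsilon\big)^{q/(q+2)}\Big\rfloor,\qquad a=\min\{n^{1/q}\varepsilon,\,V/T\},\qquad m=2kn.$$

These parameters satisfy

$$\varepsilon\le a,\qquad an^{1/p}\le n\varepsilon,\qquad na^2\le\theta^{2k+2}\varepsilon,\qquad na\le1.\tag{9}$$

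*The set and the regularization function.* Write $x=(z,y)\in\mathbb R^m\times\mathbb R^n$. Let $\mathcal X$ consist of all points within $\ell_1$ distance $2\varepsilon$ of the cube $\{0\}\times[-a,a]^n$. Define

$$r(x)=\frac{\|y\|_2^2}2+\frac1{2\varepsilon}\Big(\|z\|_2^2+\sum_{i=1}^n(|y_i|-a)_+^2\Big).$$

This function is $1$-strongly convex in both norms. On $\mathcal X$, we have $\|\nabla r\|_1\le na+2\varepsilon+2\le5$. Take $Q(z,y)=\|z\|_2^2/\varepsilon+\|y\|_2^2$.

*The costs.* Split time into blocks of $n$ rounds, with the last possibly shorter. Draw a uniform $\sigma\in\{-1,1\}^n$ for each block. Draw a uniform word $\omega\in\{1,\dots,m\}^k$ for each round. All draws are independent. Given $\omega$, set

$$\rho_j=\varepsilon\theta^j,\qquad c_0=0,\qquad c_j=c_{j-1}+2\rho_je_{\omega_j},\qquad\chi_j(z)=\chi\big((z-c_j)/\rho_j\big).$$

Let $U_j$ be the closed Euclidean ball with center $c_j$ and radius $\rho_j$. Since $3\theta\le1/2$, it lies within distance $\rho_{j-1}/2$ of $c_{j-1}$. Given $c_{j-1}$, the $m$ possible balls $U_j$ are disjoint, because their centers are $2\sqrt2\rho_j$ apart. Also $\|c_k\|_1\le2\varepsilon/5$.

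If $t$ is the $i$-th round of its block, let $f_t=\mu(r-P_t)$, where

$$P_t(x)=\frac1\varepsilon\sum_{j=1}^k\chi_{j-1}(z)\langle c_j-c_{j-1},z-c_{j-1}\rangle+a\chi_k(z)\langle\sigma,y\rangle+(1+\varepsilon)\sigma_iy_i.\tag{10}$$

*Curvature.* We bound the absolute values of second derivatives in direction $(\dot z,\dot y)$. For the $j$-th summand, the second derivative vanishes outside the shell $\rho_{j-1}/2<\|z-c_{j-1}\|_2<\rho_{j-1}$. Inside the shell, it is at most

$$\frac1\varepsilon\Big(\frac A{\rho_{j-1}^2}\,2\rho_j\rho_{j-1}+\frac{2A}{\rho_{j-1}}\,2\rho_j\Big)\|\dot z\|_2^2=\frac{6A\theta}\varepsilon\|\dot z\|_2^2.$$

The shells are disjoint, so this also bounds the whole sum.

On $\mathcal X$ we have $|\langle\sigma,y\rangle|\le3na$. By (9), the middle term of (10) contributes at most

$$\frac{3Ana^2}{\rho_k^2}\|\dot z\|_2^2+\frac{2Aa\sqrt n}{\rho_k}\|\dot z\|_2\|\dot y\|_2\le(3A\theta^2+A\theta)\,Q(\dot z,\dot y).$$

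The last term is linear. Thus Lemma 10 applies.

*Minimizers and budgets.* Every $\chi_j$ has value $1$ and gradient $0$ at $c_k$. Hence $\nabla P_t=\nabla r$ at

$$u_t=(c_k,\ a\sigma+\varepsilon\sigma_ie_i).$$

This point is interior to $\mathcal X$, and it is the minimizer of $f_t$.

The minimizer moves by at most $3\varepsilon$ per round, plus $2an^{1/p}\le2n\varepsilon$ at each change of block. So $C_T\le5\varepsilon T\le5C$. The three terms of (10) are bounded by $O(\varepsilon)$, $3na^2$ and $6a$, respectively. So $|P_t|=O(a)$, and $V_T=O(aT)=O(V)$.

At $u_t$, the nonnegative convex function $(|y_i|-a)_+^2/(2\varepsilon)$ has value $\varepsilon/2$ and derivative $\sigma_i$. Keeping only its contribution to $D_r$ gives

$$f_t(x)-f_t(u_t)\ge\lambda D_r(x,u_t)\ge\lambda\max\{0,\ a-\sigma_iy_i\}.\tag{11}$$

*Information.* Fix a block. Condition on the algorithm's random seed and on all earlier blocks.

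Consider a simulated run of the block. In each round, the $j$-th query is answered from a truncated cost, in which (10) keeps only its first $j$ summands and its last term. The omitted terms are supported in $\{z\in U_j\}$. Call the $j$-th query a *hit* if its $z$-component lies in $U_j$. The real and simulated runs agree until the first hit.

In the simulation, the $j$-th query of a round is independent of that round's $\omega_j$, given $\omega_1,\dots,\omega_{j-1}$. The candidate balls are disjoint, so the query is a hit with probability at most $1/m$. Let $E_i$ be the event that the simulation has no hit in the first $i-1$ rounds of the block. Then $\Pr(E_i)\ge1-kn/m=1/2$.

The truncated costs of those rounds involve only the signs $\sigma_1,\dots,\sigma_{i-1}$. Thus $E_i$ and the $i$-th simulated decision $(\tilde z,\tilde y)$ are jointly independent of $\sigma_i$. On $E_i$, this decision is also the real one. By (11),

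$$\mathbb E\big[f_t(x_t)-f_t(u_t)\big]\ge\lambda\,\mathbb E\big[\mathbf 1_{E_i}(a-\sigma_i\tilde y_i)\big]\ge\lambda a/2.$$

Hence some fixed realization of the costs forces expected regret at least $\lambda aT/2$.

If $V\le C$, then $aT=V$. Otherwise $aT=\min\{V,n^{1/q}C\}$, where

$$n^{1/q}\ge\max\Big\{1,\ \tfrac12\big(\theta^{2k+2}T/C\big)^{1/(q+2)}\Big\}.$$

This proves the theorem when $\varepsilon\le\theta^{2k+2}$.

*The remaining case.* If $\varepsilon>\theta^{2k+2}$, the claimed bound has order $\min\{C,V\}=\varepsilon T$. Use the same $\mathcal X$ and $r$ with $n=m=1$ and $a=\varepsilon$. Let $P_t=(1+2\varepsilon)\sigma y$, with a fresh random sign $\sigma$ in each round. Then $u_t=(0,2\varepsilon\sigma)$, and both $C_T$ and $V_T$ are $O(\varepsilon T)$. Inequality (11) still holds, and it gives expected regret at least $\lambda\varepsilon T$. $\square$

### D. Proof of Theorem 3

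Let $\alpha=1/(32\kappa)$, and let

$$W=\sum_{t=1}^T\|w_t-w_{t-1}\|=\alpha\sum_{t=1}^T\|b_t\|^2.$$

We first bound $W$. By induction, $\alpha\|b_t\|\le1$, so $w_t$ is a convex combination of $w_{t-1}$ and $x_t$ and lies in $\mathcal X$. Convexity of the norm and the inequality $\|w_{t-1}-u_t\|\ge\|b_t\|-d_t$ give

$$\|w_t-u_t\|-\|w_{t-1}-u_t\|\le-\alpha\|b_t\|\big(\|b_t\|-2d_t\big)\le-\frac\alpha2\|b_t\|^2+2\alpha d_t^2.$$

Summing over $t$, we obtain

$$W\le4+2C+8\alpha S.\tag{12}$$

Next, direct differentiation shows that

$$\nabla H(b)=\frac b{\rho+\|b\|},\qquad\nabla^2H(b)\succeq\frac\rho{(\rho+\|b\|)^2}I.\tag{13}$$

In particular, $D_H$ is $2$-Lipschitz in its first argument. Set $v_t=u_t-w_t$ and $\Delta_t=D_H(b_{t+1},b_t)$. We have $\xi_t=\beta(\nabla H(b_{t+1})-\nabla H(b_t))$ and $x_{t+1}-u_t=b_{t+1}-v_t$. By the three-point identity,

$$\langle\xi_t,x_{t+1}-u_t\rangle=\beta\big[\Delta_t+D_H(v_t,b_{t+1})-D_H(v_t,b_t)\big].$$

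The sequence $v_t$ has path length at most $C+W$, and $D_H(v_1,b_1)=H(v_1)\le2$. Therefore

$$\sum_t\big[D_H(v_t,b_t)-D_H(v_t,b_{t+1})\big]\le2+2C+2W.$$

Substituting into (6), and then using (12), gives

$$L+\lambda S+\beta\sum_t\Delta_t\le\beta(4+3C+2W)\le\beta(12+7C)+\frac\lambda2S.$$

It follows that $L$, $S$ and $\sum_t\Delta_t$ are all $O(C)$. By (12), so are $W$ and $\sum_t\|b_t\|^2$.

It remains to bound the movement of the decisions. Let $N_t=\rho+\|b_t\|+\|b_{t+1}\|$. Since $T\rho^2=C$ and $\|b_{T+1}\|\le2$, we have $\sum_tN_t^2=O(C)$. By (13), $\Delta_t\ge\rho\|b_{t+1}-b_t\|^2/(2N_t^2)$. The Cauchy–Schwarz inequality now yields

$$\sum_t\|b_{t+1}-b_t\|\le\Big(\frac2\rho\sum_t\Delta_t\Big)^{1/2}\Big(\sum_tN_t^2\Big)^{1/2}=O\big(C/\sqrt\rho\big)=O(T^{1/4}C^{3/4}).$$

Finally, $x_{t+1}-x_t=(b_{t+1}-b_t)+(w_t-w_{t-1})$. The second bound in (7) completes the proof. $\square$

### E. Proof of Theorem 4

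Let $K=\lambda n/2$. Since $\xi_t$ is a subgradient of $\frac\beta n\|\cdot-v_t\|$ at $x_{t+1}$,

$$\|\xi_t\|_*\le\frac\beta n,\qquad\langle\xi_t,x_{t+1}-v_t\rangle=\frac\beta n\|x_{t+1}-v_t\|.$$

Thus (6) becomes

$$L+\lambda S+\frac\beta n\sum_t\|x_{t+1}-v_t\|\le\beta(2+C)+\sum_t\langle\xi_t,u_t-v_t\rangle.\tag{14}$$

Suppose that step 3 moves an anchor from $y$ to $y^+$. For every $u\in\mathcal X$, optimality gives

$$\langle\xi_t,u-y^+\rangle\le K\big[D_r(u,y)-D_r(u,y^+)-D_r(y^+,y)\big].$$

With the strong convexity of $r$, this implies

$$\langle\xi_t,u-y\rangle\le K\big[D_r(u,y)-D_r(u,y^+)\big]+\frac{\beta^2}{\lambda n^3},\qquad\|y^+-y\|\le\frac{2\kappa}{n^2}.\tag{15}$$

The second inequality comes from the choice $u=y$.

Consider the anchor that is reset in round $\tau$. Let $y_t$ denote its positions during the at most $n$ rounds before its next reset. Let $C_{(\tau)}$ be the path length of the minimizers over those rounds. Apply (15) with $u=u_\tau$, and use $\|u_t-u_\tau\|\le C_{(\tau)}$. Summing over those rounds gives

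$$\sum_t\langle\xi_t,u_t-y_t\rangle\le KD_r(u_\tau,x_\tau)+\frac{\beta^2}{\lambda n^2}+\beta C_{(\tau)}.$$

For each anchor, the corresponding sum before its first reset is at most $2\beta$. Exactly one reset occurs per round, and $\sum_\tau C_{(\tau)}\le nC$. Adding all these bounds and dividing by $n$ gives

$$\sum_{t=1}^T\langle\xi_t,u_t-v_t\rangle\le\frac\lambda2S+\frac{\beta^2T}{\lambda n^3}+\beta C+2\beta.$$

Since $T\le n^3C$, inequality (14) now implies

$$L=O(C),\qquad S=O(C),\qquad\sum_t\|x_{t+1}-v_t\|=O(nC).\tag{16}$$

We next bound the movement of $v_t$. By (15), step 3 contributes at most $2\kappa T/n^2=O(nC)$ in total. An anchor that is reset in round $t\ge2$ was within $2\kappa/n$ of $x_\tau$, where $\tau=\max\{1,t-n\}$. Its reset therefore moves the average by at most

$$\frac1n\Big(d_t+d_\tau+\|u_t-u_\tau\|+\frac{2\kappa}n\Big).$$

The sum of these quantities is at most

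$$\frac2n\sqrt{2TS}+2+C+\frac{2\kappa T}{n^2}=O(nC).$$

Hence $\sum_{t=2}^T\|v_t-v_{t-1}\|=O(nC)$.

For $t\ge2$, we have

$$\|x_{t+1}-x_t\|\le\|x_{t+1}-v_t\|+\|v_t-v_{t-1}\|+\|v_{t-1}-x_t\|.$$

Together with (16) and (7), this gives $\mathrm{Reg}_T=O(nC)=O(T^{1/3}C^{2/3})$. $\square$

### F. Proof of Corollary 6

By Theorem 2, regret $O(C)$ forces $\theta^{2k}T/C=O(1)$. This gives the lower bound on $k$.

For the upper bound, apply $k$ steps of (1) to $f_t$ in each round, with $\eta=1/\beta$. Let $\phi=1-1/\kappa$. By (5),

$$D_r(u_t,x_{t+1})\le\phi^kD_r(u_t,x_t).$$

Assumption 1 then gives $S\le\kappa(2+C)$ and

$$d_{t+1}\le\|u_{t+1}-u_t\|+\sqrt{2\phi^kD_r(u_t,x_t)}.$$

By (7), $\mathrm{Reg}_T=O(C+\sqrt{\phi^kTC})$. This is $O(C)$ once $k\ge\kappa\ln(T/C)$. $\square$

## References

[1] N. Eshraghi and B. Liang, "Dynamic regret of online mirror descent for relatively smooth convex cost functions," *IEEE Control Systems Letters*, 2022. arXiv:2202.12843.

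[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

[4] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE CDC*, 2016.

[5] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," *L4DC*, 2021.

[6] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," *ICML*, 2016.

[7] N. Campolongo and F. Orabona, "A closer look at temporal variability in dynamic online learning," arXiv:2102.07666, 2021.

[8] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," *AISTATS*, 2022.

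[9] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[10] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, 2017.

[11] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, 2018.

[12] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, 2022.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] C. J. Argue, A. Gupta, and G. Guruganesh, "Dimension-free bounds on chasing convex functions," arXiv:2005.14058, 2020.

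[15] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren, "Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity," arXiv:2606.11431, 2026.

[16] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," *NeurIPS*, 2017.

[17] N. Eshraghi and B. Liang, "Dynamic regret bounds without Lipschitz continuity: Online convex optimization with multiple mirror descent steps," *American Control Conference*, 2022.
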